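# Where Graph Max Shift Stops: The Limit at the Critical Radius and a Phase Transition under Edge Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Max Shift clusters a graph by sending each node, repeatedly, to its neighbor of highest degree. On a random geometric graph built on $n$ points drawn from a density $f$ on $\mathbb R^d$, it is known to carry most nodes to the modes of $f$ when the radius satisfies $n\epsilon^{d+2}/\log n\to\infty$. We find its limit when this ratio tends to a positive constant instead. The algorithm then follows the gradient flow and halts, short of the mode, when $\|\nabla f\|^2/f$ falls below a level that we determine exactly. For a range of larger radii, the paths end on an explicit ellipsoid around the mode. We also allow each edge to be retained only with probability $p$. Both limits are unaffected by this noise as long as $p$ is above a critical value, and deteriorate below it. At the critical radius, that value is $1/3$ on the line, about $0.337$ in the plane, and tends to $1/3$ in high dimension.

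## 1 Introduction

A hill-climbing algorithm halts at the first local maximum that it meets. When the landscape is estimated from data, that maximum may be an artifact of the noise. A consistency proof typically rules this out by requiring the slope to dominate the noise everywhere. Such a proof does not say where the climb ends when the two are comparable. That depends on the rare configurations that can stop a path, and on whether a path is led into them or around them.

We study this issue for Graph Max Shift, introduced by Arias-Castro, Coda and Qiao [3]. The method sees only an adjacency matrix, and it climbs the degree function. Its target is the clustering of Fukunaga and Hostetler [7], in which points are grouped by the mode to which the gradient flow of the density takes them. For a random geometric graph of radius $\epsilon\gg(\log n/n)^{1/(d+2)}$, it is shown in [3] that most nodes are moved close to the correct mode. The optimality of this condition is left open there. We ask the following more precise question:

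> *When the radius is just too small for this guarantee, what does Graph Max Shift compute, and how does the answer change if some of the edges are missing?*

If $n\epsilon^{d+2}/\log n\to c\in(0,\infty)$, we show that it computes the gradient flow stopped on entering the set $\{\|\nabla f\|^2/f<\ell\}$, where $\ell$ is a constant multiple of $1/c$. The condition of [3] for reaching the modes therefore cannot be relaxed, not even to a large multiple of $(\log n/n)^{1/(d+2)}$. The constant comes from an energy problem, which we solve in dimensions one and two.

The effect of missing edges is less expected. Deleting half of the edges at random doubles the variance of the degrees relative to their squared mean, so one might expect it to double $\ell$. In dimensions one and two, and in all large dimensions, it does not change $\ell$ at all. In every dimension, a positive fraction of the edges can be deleted at no cost, and we characterize the largest such fraction.

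Section 2 introduces the stopped flow. Section 3 describes the model, discusses earlier work, and states the results. Section 4 is a short discussion, and Section 5 contains the proofs.

## 2 Preliminaries

As in [3], the density $f$ has compact support and is twice continuously differentiable, and its critical points in $\{f>0\}$ are non-degenerate. The flow line from $y$ is defined by $\gamma_y(0)=y$ and $\dot\gamma_y=\nabla f(\gamma_y)$. If $f(y)>0$, it converges to a critical point $x^*(y)$, which is a mode for almost every $y$ [4, Lem 2.2].

On $\{f>0\}$, let $\Psi=\|\nabla f\|^2/f$. For $\ell>0$, define
$$t^-_\ell(y)=\inf\{t\ge0:\Psi(\gamma_y(t))\le\ell\},\qquad t^+_\ell(y)=\inf\{t\ge0:\Psi(\gamma_y(t))<\ell\}.$$
Both times are finite. We call $\Sigma_\ell(y)=\gamma_y([t^-_\ell(y),t^+_\ell(y)])$ the *stopping arc* of $y$.

For all but countably many $\ell$, this arc is a single point for almost every $y$. Indeed, $t^+_{\ell'}\le t^-_\ell\le t^+_\ell$ when $\ell'>\ell$, so the two times agree almost everywhere at each continuity point of the monotone function $\ell\mapsto\int e^{-t^+_\ell}f$.

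We write $B(x,r)$ for a closed ball, $B=B(0,1)$, and $v_d$ for the volume of $B$. The total mass of a measure $\nu$ is $|\nu|$, and $e_1$ is the first coordinate vector.

## 3 Graph Max Shift near the Critical Radius

### 3.1 Description

Let $y_1,\dots,y_n$ be iid from $f$, and fix $p\in(0,1]$. Each pair with $\|y_i-y_j\|\le\epsilon$ is joined by an edge with probability $p$, independently of the others. The case $p=1$ is the model of [3], and the case $p<1$ is a soft random geometric graph [13]. Each node counts as its own neighbor.

Graph Max Shift moves from a node to its neighbor of largest degree, with ties going to the largest index. A node that is sent to itself is *terminal*. We let $\hat y_i$ be the position of the terminal node reached from node $i$.

Throughout, we assume that
$$\epsilon=n^{-\beta+o(1)}\ \text{ with }\ \frac1{d+4}<\beta\le\frac1{d+2},\qquad \frac{n\epsilon^{d+2}}{\log n}\to c\in(0,\infty],\tag{3.1}$$
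and we set
$$\sigma=\sqrt{\frac{1-p}{p}},\qquad a=2\sqrt{\frac{1-\beta d}{\beta(d+4)-1}}.$$
We always have $a\ge2$, and $a=2$ when $c<\infty$.

### 3.2 Connections to other work

**Hill-climbing methods.** The closest results are those of [3], which build on the analysis of Max Shift in [4]. The algorithm is a relative of that of Koontz, Narendra and Fukunaga [9]. Consistency and error bounds are also known for Quick Shift [8] and for a variant of density peak clustering [14]. These are sufficient conditions for success. Lu [10] finds sharp degree thresholds for greedy nearest neighbor search in growing dimension, a problem in which the objective is known exactly.

**Extremes of the landscape.** The number of modes of a kernel density estimator is studied in [11], and the maximum degree of a random geometric graph in [12]. Our concern is the first local maximum met by a path that itself depends on the data.

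**Large deviations.** The description of a rare event for a Gaussian field, and of its most likely realization, by a measure of minimal energy is developed by Adler, Moldavskaya and Samorodnitsky [1]; see also [2]. We borrow that viewpoint. The mechanism behind our transition in $p$ resembles freezing in the random energy model of Derrida [5].

### 3.3 Limits

Let $\phi(r)=\mathrm{vol}(B\setminus B(re_1,1))/v_d$. For a finite positive measure $\nu$ on $B$, define
$$\Gamma(w,z)=\phi(\|w\|)+\phi(\|z\|)-\phi(\|w-z\|),\qquad \mathcal E(\nu)=\iint\Gamma\,d\nu\,d\nu,$$
and let
$$I(\lambda)=\sup_\nu\Big\{\lambda\int z_1\,d\nu(z)-\tfrac12\mathcal E(\nu)-\tfrac12(\sigma|\nu|-a)_+^2\Big\}.\tag{3.2}$$
This will be the cost of a terminal node on a slope $\lambda$. The function $I$ increases continuously and strictly from $0$ to $\infty$ (Section 5.2). Let $\lambda_*$ be the solution of $I(\lambda_*)=1$.

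The first two theorems are stated for node 1. By exchangeability, they describe all but a vanishing fraction of the nodes.

**Theorem 3.1.** *Assume (3.1) with $c<\infty$, and let*
$$\ell=\frac{\lambda_*^2}{(d+2)\,v_d\,c}.$$
*Then the distance from $\hat y_1$ to $\Sigma_\ell(y_1)$ tends to zero in probability.*

**Theorem 3.2.** *Assume (3.1) with $c=\infty$, and let $x^*=x^*(y_1)$. Then, in probability,*
$$\frac{n\epsilon^{d+2}}{\log\big(1/(n\epsilon^{d+4})\big)}\cdot\frac{\|\nabla^2f(x^*)(\hat y_1-x^*)\|^2}{f(x^*)}\longrightarrow\frac{\lambda_*^2}{2v_d}.$$

Both limits depend on $p$ only through $\lambda_*$.

**Theorem 3.3.** *There are constants $\kappa_d,M_d>0$, depending only on $d$, such that*
$$\lambda_*=\kappa_d^{-1/2}\ \text{ if }\ p\ge p_*:=\frac{M_d^2}{M_d^2+a^2\kappa_d},\qquad\lambda_*>\kappa_d^{-1/2}\ \text{ if }\ p<p_*.$$
*Moreover:*

*(i) In every dimension, $p_*<6/7$.*

*(ii) We have $\kappa_1=1/2$ and $M_1=1$. For $d=1$ and $p<p_*$, $\lambda_*=(\sqrt{a^2+2}-a\sqrt{1-p})/\sqrt p$.*

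*(iii) Let $\alpha\approx0.5812$ be the root in $(0,1)$ of $\alpha+\sqrt2\cot(\alpha/\sqrt2)=2\pi/3+\sqrt3$. Put $C_\alpha=\cos(\alpha/\sqrt2)$, $S_\alpha=\sin(\alpha/\sqrt2)/\sqrt2$ and $D=C_\alpha\cos\alpha+S_\alpha\sin\alpha$. Then*
$$\kappa_2=\frac{\pi(C_\alpha\sin\alpha-S_\alpha\cos\alpha)}{2D}\approx0.4556,\qquad M_2=\frac{\pi S_\alpha}{D}\approx0.9633.$$

*(iv) As $d\to\infty$, $\kappa_d\to1/2$ and $M_d\to1$.*

Thus the stopping level in Theorem 3.1 is $\ell=1/(3c)$ on the line for every $p\ge1/3$. In the plane it is $\ell\approx0.1747/c$ for every $p\ge0.338$.

**Remark 3.4.** For $p=1$, the bound on $\|\hat y_1-x^*\|$ given by [3, Prop 6.9] is of order
$$\epsilon+\Big(\frac{\log n}{n\epsilon^{d+2}}\Big)^{1/2}+\Big(\frac{\log n}{n\epsilon^d}\Big)^{1/d}.$$
In the range of Theorem 3.2, the middle term is the exact order. The last term, which can dominate when $d\ge5$, is not needed.

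**Remark 3.5.** When $d\ge2$, two sample points almost surely lie on different flow lines, so their stopping arcs are disjoint. In the setting of Theorem 3.1, the fraction of pairs that share a terminal node therefore tends to zero. The unmerged output does not mix different basins, but only because all its clusters have size $o_P(n)$.

## 4 Discussion

### 4.1 Why deleting edges can be free

The noise caused by sampling the points is shared by nearby nodes. The noise caused by deleting edges is almost independent from node to node. The algorithm selects the best of polynomially many neighbors, and the maximum of the second kind of noise is nearly the same in every small ball. Its typical effect is thus to raise the landscape by a constant.

A node that exceeds this maximum can help to form a trap, but the cost of a small excess is linear in its height. The cheapest trap uses such a node only if it saves more sampling noise than it costs. This happens exactly when $\sigma|\nu|>a$ in (3.2).

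### 4.2 Scope

Our theorems locate the terminal nodes, and do not analyze the optional merging step of [3]. The proofs use the concavity of $\phi$ to show that the cheapest trap also attracts an incoming path (Lemma 5.5). We do not know whether this remains true when the connection probability varies with the distance.

## 5 Proofs

### 5.1 Preliminaries

#### 5.1.1 Reductions

By dominated convergence, we may condition on $y_1=y$, where $f(y)>0$, $\nabla f(y)\ne0$, and $x^*=x^*(y)$ is a mode. By exchangeability, we may break ties with iid uniform priorities instead of indices.

We also replace the other $n-1$ points by a Poisson process of intensity $nf$. To justify this, note that we will show that the path stays in $\{f\ge f(y)/2\}$ and ends at the stated location. This event depends only on the graph in $\{f\ge f(y)/4\}$, a set of mass $\pi_0<1$. On that set, the likelihood ratio of the original model to the Poisson model, when there are $j$ random points, is
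$$\mathbb P\big(\mathrm{Poi}(n(1-\pi_0))=n-1-j\big)\big/\mathbb P\big(\mathrm{Poi}(n)=n-1\big).$$
This is bounded in $j$ and $n$, so events of vanishing probability transfer.

We say that an event is *determined by* a set if it depends only on the nodes in that set, their priorities, and the edges between them. Events determined by disjoint sets are now independent.

#### 5.1.2 The landscape

Divide all positions by $\epsilon$, so that the radius is 1, and identify nodes with their positions. The path consists of distinct nodes $X_0=y/\epsilon,X_1,\dots$, and its last node is denoted $X_\infty$. Set
$$N=n\epsilon^d,\qquad L=\tfrac12\log\frac1{n\epsilon^{d+4}},\qquad T=\sqrt L\,e^L.$$
By (3.1), we have $L\asymp\log n$, $e^L\le n^{1/3+o(1)}$, and $N=e^{L(a^2/2+o(1))}$. Also, $T\asymp1/\epsilon$ if $c<\infty$, and $T=o(1/\epsilon)$ if $c=\infty$.

All estimates below are for large $n$. They are uniform over locations within bounded distance of $\mathcal D=\{x:f(\epsilon x)\ge f(y)/2\}$, a set that meets $O(n)$ unit cubes. The letters $C$ and $c_0$ denote positive constants that do not depend on $n$.

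Let $Q(x)$ be the number of nodes in $B(x,1)$, and let $\rho(x)=N\int_{B(x,1)}f(\epsilon z)\,dz$. Define
$$m(x)=2\sqrt{\frac{\rho(x)}L},\qquad Z(x)=\frac{Q(x)-\rho(x)}{\sqrt{\rho(x)L}},\qquad g(x)=\sqrt{\frac{v_dn\epsilon^{d+2}}L}\,\frac{\nabla f(\epsilon x)}{\sqrt{f(\epsilon x)}},$$
and $e(x)=g(x)/\|g(x)\|$. We have $\rho(x)=v_dN(f(\epsilon x)+O(\epsilon))$ and $\nabla\rho(x)=v_dN\epsilon(\nabla f(\epsilon x)+O(\epsilon))$. Hence
$$\nabla m=g+O(1/T),\qquad\nabla g=O(1/T).\tag{5.1}$$

For a node $x$ of degree $q_x$, define its score, its edge noise, and its excess by
$$S_x=2\sqrt{\frac{q_x}{pL}},\qquad\zeta_x=\frac{q_x/p-Q(x)}{\sqrt{\rho(x)L}},\qquad\chi_x=(\zeta_x-\sigma a)_+.$$
The score is nondecreasing along the path. When $p=1$, we have $\zeta=\chi=0$, and all estimates on these two quantities can be skipped.

#### 5.1.3 Sampling noise

For a bounded, compactly supported function $h$, let $W_u(h)$ be the sum of $h(x-u)$ over the Poisson points, minus its mean, divided by $\sqrt{\rho(u)L}$. Write $\langle h,h'\rangle=v_d^{-1}\int hh'$. With $\vartheta=\sqrt{L/\rho(u)}\to0$, the exponential formula for Poisson processes gives
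$$\log\mathbb E\,e^{LW_u(h)}=N\int(e^{\vartheta h(z)}-1-\vartheta h(z))f(\epsilon(u+z))\,dz=L\big(\tfrac12\langle h,h\rangle+o(1)\big).\tag{5.2}$$

**Lemma 5.1.** *There is an event $\mathcal R_0$, depending only on the nodes and of probability $1-O(n^{-3})$, on which the following hold. Every ball of radius between $1/\log n$ and $11$ contains between half and twice its expected number of nodes. Also, whenever $\|x-x'\|\le1$,*
$$|Z(x)|\le C,\qquad|Z(x)-Z(x')|\le C\|x-x'\|^{1/2}+o(1).\tag{5.3}$$

*Proof.* The variance of $Q(x)-Q(x')$ is $O(N\|x-x'\|)$. By Bernstein's inequality, it deviates from its mean by $O(\sqrt{N\|x-x'\|\log n}+\log n)$, except with a probability smaller than any prescribed power of $n$. The same inequality controls $Q(x)$ and the counts in other balls.

Take a union bound over centers and radii in a grid of mesh $1/n$. Rounding to this grid changes a count by at most the number of nodes in a shell whose expected count is $O(1)$. That number is $O(\log n)$ for all these shells simultaneously, with the required probability. ∎

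On $\mathcal R_0$, we have $Z(u+z)=W_u(\mathbf 1_{B(z,1)})+o(1)$ for bounded $z$.

#### 5.1.4 Edge noise

Let $p<1$, and condition on a set of nodes in $\mathcal R_0$. Then $q_x-1$ is binomial with $Q(x)-1\sim\rho(x)$ trials. For a binomial variable with $j$ trials and fixed success probability, the tails beyond $t$ standard deviations are asymptotic to the normal tails when $t\to\infty$ and $t=o(j^{1/6})$ [6, Sec VII.6]. Thus, for fixed $s>0$,
$$\mathbb P(\pm\zeta_x\ge\sigma s\mid\text{nodes})=e^{-L(s^2/2+o(1))}.\tag{5.4}$$
This remains true if the centered contributions of $o(N)$ potential edges are removed from $\zeta_x$.

Let $\psi(s)=as/\sigma+s^2/(2\sigma^2)$, with the convention $\psi(0)=0$ when $p=1$. A ball of fixed radius at most 11 contains $e^{L(a^2/2+o(1))}$ nodes. For such a ball, and fixed $s,s'>0$,
$$\begin{aligned}\mathbb P(\text{some node has }\chi\ge s\mid\text{nodes})&=e^{-L(\psi(s)+o(1))},\\ \mathbb P(\text{one node has }\chi\ge s\text{ and another has }\chi\ge s'\mid\text{nodes})&\le e^{-L(\psi(s)+\psi(s')+o(1))}.\end{aligned}\tag{5.5}$$
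The upper bounds are union bounds based on (5.4), since two degrees are independent once their one common potential edge is removed. The lower bound in the first line then follows from the Bonferroni inequality.

Fix $\eta>0$. A cube of the unit lattice is *bad* if $|Z|$ or $\chi$ exceeds $\eta$ somewhere in it.

**Lemma 5.2.** *There is an event $\mathcal R\subset\mathcal R_0$, of probability $1-O(n^{-3})$, on which the following hold.*

*(a) For every node, $|\zeta_x|\le C$ and $S_x=m(x)+Z(x)+\zeta_x+o(1)$.*

*(b) If the algorithm sends $x$ to $x'$, where possibly $x'=x$, then*
$$(m+Z)(x')+\chi_{x'}\ge\sup_{B(x,1)}(m+Z)-o(1+\|g(x)\|).\tag{5.6}$$

*(c) The path has $O(\log n)$ nodes in any unit cube.*

*(d) Every ball of radius $\log^3n$ meets at most $J$ bad cubes, where $J$ depends on $\eta$ but not on $n$.*

*Proof.* Part (a) follows from (5.4), a union bound, and the expansion of the square root.

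For (b), it suffices to prove the following claim for each fixed small $r>0$, and then let $r\to0$ slowly: every ball of radius $r$ contained in $B(x,1)$ contains a neighbor of $x$ with $\zeta\ge\sigma(a-2r)$. Indeed, $x'$ scores at least as high as all these neighbors, and every point of $B(x,1)$ is within $2r$ of one of them. So (a), (5.1) and (5.3) give (5.6).

The claim is clear when $p=1$. Otherwise, condition on the nodes, and choose a set $V$ of $\lfloor N/\log n\rfloor$ nodes other than $x$ in the ball. By Hoeffding's inequality, the pairs within $V\cup\{x\}$ contribute $o(1)$ to the edge noise of every node of $V$, except with a probability smaller than any prescribed power of $n$. The remaining contributions are independent of each other and of the edges between $x$ and $V$.

By (5.4), each node of $V$ is adjacent to $x$ and has remaining contribution at least $\sigma(a-r)$ with probability $e^{-L((a-r)^2/2+o(1))}$. Since $|V|=e^{L(a^2/2+o(1))}$, the probability that none does is at most $\exp(-n^{c_0})$. A union bound over $x$, and over balls of radius $r/2$ centered on a fine fixed lattice, proves the claim.

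For (c), note that $X_j$ is not adjacent to $X_i$ when $j\ge i+2$, because $X_j$ outranks $X_{i+1}$. The nodes of even index thus form an independent set, and so do those of odd index. Given the nodes, the expected number of independent sets of size $j$ and diameter at most 1 is at most $(Cn)^j(1-p)^{j(j-1)/2}$. This is $O(n^{-3})$ when $j$ is a large multiple of $\log n$.

For (d), a given cube is bad with probability at most $n^{-c_0}$. For $\chi$, this is (5.5). For $Z$, apply Bernstein's inequality on a finite net and use (5.3). Whether a cube is bad is determined by its 1-neighborhood, and any $J$ cubes include $J/C$ with disjoint 1-neighborhoods. So (d) fails with probability at most $Cn(\log n)^{CJ}n^{-c_0J/C}$, which is $O(n^{-3})$ for large $J$. ∎

#### 5.1.5 The path

We define a *window* $\mathcal W$. If $c<\infty$, let $\mathcal W=\{x:f(\epsilon x)\ge3f(y)/4\}$. If $c=\infty$, let $\mathcal W=B(x^*/\epsilon,KT)$ for an arbitrary fixed $K$. In both cases, within bounded distance of $\mathcal W$, the field $g$ is bounded and $m$ varies by $O(T)$.

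Let $k=\lfloor\log^2n\rfloor$. A *block* is a sequence of $k$ consecutive steps.

**Lemma 5.3.** *Fix $\delta>0$ and $\eta\le10^{-4}\delta$. On $\mathcal R$, the following hold.*

*(a) For $i\le j$, we have $m(X_j)\ge m(X_i)-C$ and $f(\epsilon X_j)\ge f(\epsilon X_i)-o(1)$. In particular, the path stays in $\{x:f(\epsilon x)\ge3f(y)/4\}$.*

*(b) If $\|g(X_j)\|\ge\delta-o(1)$ and $B(X_j,1)$ meets no bad cube, then $\|X_{j+1}-X_j-e(X_j)\|\le3\sqrt{\eta/\delta}$.*

*(c) If $\|g(X_j)\|\ge\delta$ and the path makes $k$ more steps, then $\|X_{j+k}-X_j-ke(X_j)\|\le4k\sqrt{\eta/\delta}$.*

*(d) The nodes of the path that are within a fixed distance of $\mathcal W$ and satisfy $\|g\|\ge\delta$ are covered by $O(T/k)$ blocks. In particular, there are $O(T)$ of them.*

*Proof.* Part (a) holds because the score is nondecreasing, $S-m$ is bounded, and $m(x)\sim2\sqrt{v_dNf(\epsilon x)/L}\to\infty$.

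In (b), inequality (5.6) gives $e(X_j)^\top(X_{j+1}-X_j)\ge1-4\eta/\delta$. The claim follows since the step has length at most 1.

In (c), $g$ changes by $o(1)$ over the block. By Lemma 5.2(c, d), part (b) applies to all but $O(\log n)=o(k)$ of its steps.

For (d), start a block at the first such node, then at the first one not yet covered, and so on. By (c) and (5.1), each complete block raises the score by at least $k\delta/2$. The scores at the starting nodes lie in an interval of length $O(T)$. ∎

### 5.2 Results about the energy problem

For $r<2$, we have $\phi'(r)=(v_{d-1}/v_d)(1-r^2/4)^{(d-1)/2}$, where $v_0=1$. For $r\ge2$, $\phi(r)=1$. Thus $\phi$ and $r\mapsto\phi(\sqrt r)$ are concave and nondecreasing. In particular, $\phi(1)\ge1/2$ and $\Gamma\ge0$.

To a measure $\nu$ on $B$, associate
$$h=\int(\mathbf 1_B-\mathbf 1_{B(w,1)})\,d\nu(w),\qquad H(z)=\langle h,\mathbf 1_{B(z,1)}\rangle=\int\big(\phi(\|z-w\|)-\phi(\|z\|)\big)\,d\nu(w),$$
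$$U(z)=H(0)-H(z)=\int\Gamma(w,z)\,d\nu(w)\ge0.$$
Then $\mathcal E(\nu)=\langle h,h\rangle$. The function $h$ vanishes outside $B(0,2)$, and $H$ vanishes outside $B(0,3)$.

Let $\mathsf O$ be a uniformly random orthogonal map that fixes $e_1$. Jensen's inequality for $\phi(\sqrt{\cdot})$ gives
$$\mathbb E\,\phi(\|z-\mathsf Ow\|)\le\phi\Big(\sqrt{\|z\|^2+\|w\|^2-2z_1w_1}\Big).\tag{5.7}$$
For $r\le r'$, concavity gives $\phi(\sqrt{r^2+r'^2})-\phi(r')\le\phi(\sqrt2r)-\phi(r)\le(\sqrt2-1)\phi(r)$. Therefore
$$\mathbb E\,\Gamma(\mathsf Ow,z)\ge(2-\sqrt2)\,\phi\big(\min\{\|w\|,\|z\|\}\big)\qquad\text{when }w_1,z_1\ge0.\tag{5.8}$$

**Lemma 5.4.** *For $\lambda>0$, problem (3.2) has a unique maximizer $\nu$ without an atom at the origin. With $b=\sigma(\sigma|\nu|-a)_+$, it is characterized by*
$$U(z)+b\ge\lambda z_1\ \text{ on }B,\ \text{ with equality on the support of }\nu.\tag{5.9}$$
*It is nonzero, invariant under $\mathsf O$, and supported in $\{z_1\ge0\}$, and*
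$$I(\lambda)=\tfrac12\mathcal E(\nu)+\psi(b).\tag{5.10}$$
*If its support meets $B(0,r)$, where $0<r\le1$, then*
$$|\nu|\le\frac{\lambda r}{(2-\sqrt2)\phi(r)}.\tag{5.11}$$

*Proof.* The objective is concave. Differentiating it in the directions $\delta_z$ and $\pm\nu$ shows that (5.9) is necessary for a maximum, and concavity makes it sufficient. Removing an atom at the origin does not decrease the objective.

Any two maximizers have the same $h$, by strict convexity of $\langle h,h\rangle$. Now $h=\mathbf 1_B*(|\nu|\delta_0-\nu)$, and the Fourier transform of $\mathbf 1_B$ is nonzero almost everywhere. So $h$ determines $\nu$ away from the origin. This gives uniqueness, and hence invariance.

Condition (5.9) forces $\nu\ne0$, and $z_1\ge0$ on the support. Integrating it gives $\lambda\int z_1\,d\nu=\mathcal E(\nu)+b|\nu|$. This implies (5.10), since $b|\nu|-\frac12(\sigma|\nu|-a)_+^2=\psi(b)$.

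For $z\ne0$ in the support, (5.8) and (5.9) give
$$(2-\sqrt2)\,\phi(\|z\|)\,\nu\{w:\|w\|\ge\|z\|\}\le U(z)\le\lambda\|z\|.$$
Let $\|z\|$ decrease to its infimum. Since $r/\phi(r)$ is nondecreasing, we obtain (5.11).

It remains to prove existence. For $\sigma>0$, the objective tends to $-\infty$ as $|\nu|\to\infty$, so a maximizer exists by weak compactness. The bound (5.11) with $r=1$ does not involve $\sigma$. For small $\sigma>0$, the maximizer therefore has $b=0$, and so it also satisfies (5.9) for $\sigma=0$. ∎

The function $I$ is finite and convex on $[0,\infty)$, vanishes at 0, and is positive elsewhere. This justifies the definition of $\lambda_*$.

The next lemma shows that the cheapest trap is also a funnel: it does not deflect a path that arrives along its axis.

**Lemma 5.5.** *Let $\nu$ and $b$ be as in Lemma 5.4 for the slope $\lambda'$. For $0<\lambda<\lambda'$, let $F(z)=H(z)+\lambda z_1$.*

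*(a) For each $s\ge0$, the unique maximizer of $F$ on $B(-(s+1)e_1,1)$ is $-se_1$.*

*(b) On $B\cup B(-e_1/2,1)$, we have $F(z)<F(0)+b$, except when $z=0$ and $b=0$.*

*Proof.* By invariance and (5.7), $H(z)\le H(-\|z\|e_1)$. If $w_1\ge0$, the function $r\mapsto\|re_1+w\|$ is 1-Lipschitz and at least $r$. Since $\phi'$ is nonnegative and nonincreasing, $\phi(\|re_1+w\|)-\phi(r)$ is nonincreasing in $r\ge0$. Hence $H(z)\le H(-se_1)$ whenever $\|z\|\ge s$. On the ball in (a), we have $z_1\le-s$, with equality only at $-se_1$. This proves (a).

For (b), write $F(0)+b-F(z)=U(z)+b-\lambda z_1$. This is positive if $z_1<0$. If $z_1\ge0$, then $z\in B$, and by (5.9) the expression is at least $(1-\lambda/\lambda')(U(z)+b)$. Finally, (5.8) shows that $U(z)>0$ when $z\ne0$ and $z_1\ge0$. ∎

### 5.3 Proofs of Theorems 3.1 and 3.2

Both theorems follow from the next result. It says that the path does not stop where the slope exceeds $\lambda_*$, and does not travel far where the slope is below $\lambda_*$.

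**Proposition 5.6.** *Fix $0<\delta<\lambda_*/2$.*

*(a) The probability that $X_\infty\in\mathcal W$ and $\|g(X_\infty)\|\ge\lambda_*+\delta$ tends to zero.*

*(b) The number of nodes of the path in $\mathcal W\cap\{\delta\le\|g\|\le\lambda_*-\delta\}$ is $o_P(T)$.*

When working near a point $u$, we rotate the coordinates so that $e(u)=e_1$.

Let $A_u$ be the event that the path visits $B(u,10)$. Until it does so, the algorithm only compares nodes outside $B(u,9)$. Hence $A_u$, and the first node of the path in $B(u,10)$, are determined by the complement of $B(u,8)$.

Let $u$ range over points of a fixed lattice that are within bounded distance of $\mathcal W$ and at which $\|g\|$ is bounded below by a positive constant. Then Lemma 5.3(d) gives
$$\sum_u\mathbb P(A_u)\le O(T)+O(n)\,\mathbb P(\mathcal R^c)=O(T).\tag{5.12}$$

*Proof of Proposition 5.6(a).* Let $\nu$ be the maximizer for $\lambda=\lambda_*+\delta/2$, and fix a small $r>0$. Take $u$ within distance $r$ of $\mathcal W$, with $\|g(u)\|\ge\lambda$. Let $\bar\chi$ be the largest excess in $B(u,r)$, truncated at the constant of Lemma 5.2(a).

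Suppose that $\mathcal R$ holds and that $B(u,r)$ contains a terminal node. By (5.6) and (5.3), for all $z$ in the support of $\nu$,
$$Z(u)-Z(u+z)+\bar\chi\ge\lambda z_1-C\sqrt r-o(1).$$
Integrating against $\nu$ yields
$$W_u(h)+|\nu|\bar\chi\ge\lambda\int z_1\,d\nu-C\sqrt r-o(1).\tag{5.13}$$

For $p<1$, we have $\sup_{s\ge0}(|\nu|s-\psi(s))=\frac12(\sigma|\nu|-a)_+^2$. Applying (5.5) on a fine finite grid of values of $s$, we get, on $\mathcal R_0$,
$$\mathbb E\big[e^{L|\nu|\bar\chi}\mid\text{nodes}\big]\le\exp\big(L\big(\tfrac12(\sigma|\nu|-a)_+^2+o(1)\big)\big).$$
Combine this with (5.2), and apply Markov's inequality to the exponential of $L$ times (5.13). The probability that $B(u,r)$ contains a terminal node is then at most
$$e^{-L(I(\lambda)-C\sqrt r-o(1))}+O(n^{-3}).$$
Since $I(\lambda)>1$, this is $o(1/T)$ when $r$ is small enough.

The event just bounded is determined by $B(u,3)$, so it is independent of $A_u$. Therefore $\mathbb P(X_\infty\in B(u,r))\le o(1/T)\,\mathbb P(A_u)$. Sum this over a lattice whose $r$-balls cover the space, and use (5.12). ∎

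For part (b), let $\nu$ and $b$ correspond to $\lambda'=\lambda_*-\delta/4$, so that $I(\lambda')<1$. Take $\eta$ small, with $\eta<b$ if $b>0$. We consider points $u$ within distance 11 of $\mathcal W$ such that
$$\delta/2\le\|g(u)\|\le\lambda_*-\delta/2.\tag{5.14}$$

Let $O_u$ be the event that both of the following hold:

- the path visits $B(u,10)$, and its first node there is within $\eta$ of $u-9.5e_1$;
- $|Z|\le\eta$ and $\chi\le\eta$ throughout $B(u,11)\setminus B(u,3)$.

This event is contained in $A_u$ and is determined by the complement of $B(u,2)$. The next two lemmas build a trap at $u$ and show that it catches the path on $O_u$.

**Lemma 5.7.** *There are events $G'_u\subset G_u$, with $G_u$ determined by $B(u,2)$ and $G'_u$ by $B(u,4)$, such that*
$$\mathbb P(G_u)\ge e^{-L(I(\lambda')+o(1))},\qquad\mathbb P(G_u\setminus G'_u)=o(\mathbb P(G_u)).$$
*On $G'_u$, we have $|Z(u+z)-H(z)|\le\eta$ for $\|z\|\le3$. Also, all nodes of $B(u,3)$ have $\chi\le\eta$, with exactly one exception when $b>0$: a node $x_\circ\in B(u,\eta)$ with $\chi_{x_\circ}\ge b$.*

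*Proof.* Fix a finite net of $B(0,3)$, fine enough in terms of $\eta$. Let $G^0$ be the event that
$$|W_u(\mathbf 1_{B(z,1)\cap B(0,2)})-H(z)|\le\eta/4\quad\text{for all }z\text{ in the net}.$$
Tilt the law of the nodes by the density $e^{LW_u(h)}/\mathbb Ee^{LW_u(h)}$. The tilted process is Poisson, with intensity multiplied by $e^{\vartheta h(\cdot-u)}$. Under it, for any bounded and compactly supported $h'$, the variable $W_u(h')$ has mean $\langle h,h'\rangle+o(1)$ and variance $O(1/L)$. So, with tilted probability tending to one, $G^0$ holds and $W_u(h)=\mathcal E(\nu)+o(1)$. Undoing the tilt with (5.2) gives
$$\mathbb P(G^0)\ge e^{-L(\mathcal E(\nu)/2+o(1))}.$$

If $b=0$, let $G_u=G^0$. If $b>0$, require in addition that some node of $B(u,\eta)$ has excess at least $b$. The lower bound on $\mathbb P(G_u)$ follows from (5.5) and (5.10). Here and below, the failure of $\mathcal R_0$ is negligible, because $n^{-3}=o(e^{-L})$.

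Let $G'_u$ be the part of $G_u$ on which the stated properties hold. The contribution to $Z$ of the nodes outside $B(u,2)$ is independent of $G_u$, and it is $o_P(1)$ at each point of the net. Then (5.3) extends the approximation from the net to the whole ball. Finally, by (5.5), the conditional probability given $G_u$ of any further node with excess above $\eta$ is at most $e^{-L(\psi(\eta)+o(1))}+o(1)$. ∎

**Lemma 5.8.** *If $\eta$ is small enough, then for all $u$ satisfying (5.14),*
$$\mathbb P(\mathcal R\cap O_u\cap G'_u)\le p^{-1}\,\mathbb P(X_\infty\in B(u,1)).$$

*Proof.* Place the origin at $u$, and let $F$ be as in Lemma 5.5 with $\lambda=\|g(u)\|$. On the event in question, $m+Z$ is within $\eta+o(1)$ of $m(u)+F$ throughout $B(0,11)$. Suppose that a node $x\in B(0,10)$ is sent to $x'$, and that $x_\circ\notin B(x,1)$ if $b>0$. Then (5.6) gives
$$F(x')\ge\max_{B(x,1)}F-4\eta.\tag{5.15}$$

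The path enters $B(0,10)$ within $\eta$ of $-9.5e_1$. Apply (5.15) and Lemma 5.5(a) nine times. The next nine nodes are close to $-8.5e_1,\dots,-0.5e_1$, with errors that tend to zero with $\eta$. This follows from the uniqueness of the maximizers and compactness, uniformly for $\lambda$ in the range (5.14). Call the last of these nodes $w$.

*Case $b=0$.* By Lemma 5.5(b) and continuity, there is $r\in(0,1)$, independent of $\lambda$, such that 0 is the unique maximizer of $F$ on $B(0,1+r)\cup B(-e_1/2,1+r)$. For small $\eta$, every point of this set with $F\ge F(0)-4\eta$ lies in $B(0,r)$. By (5.15), the node $w$ is sent into $B(0,r)$, and so is every node of $B(0,r)$. The path therefore ends in that ball.

*Case $b>0$.* The score of $x_\circ$ is at least $m(u)+\sigma a+F(x_\circ)+b-\eta-o(1)$. Any other node $x$ of $B(0,11)$ has score at most $m(u)+\sigma a+F(x)+2\eta+o(1)$. By Lemma 5.5(b), for small $\eta$, the node $x_\circ$ beats all other nodes of $B(w,1)\cup B(x_\circ,1)$ by a fixed margin. If the edge $wx_\circ$ is present, the path thus moves from $w$ to $x_\circ$ and ends there.

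If this edge is absent, add it. This raises the degrees of $w$ and $x_\circ$ by one and changes no other degree. Among the nodes of the path before $w$, none is within distance 1 of $x_\circ$, and only the predecessor of $w$ is within distance 1 of $w$. So the path is unchanged up to $w$. The scores have changed by $o(1)$, so it now ends with $w,x_\circ$.

Given the nodes and their priorities, this modification is injective, because the added edge is the last edge of the new path. It multiplies the probability of the edge configuration by $p/(1-p)$. The two possibilities together therefore have probability at most $(1+(1-p)/p)\,\mathbb P(X_\infty\in B(u,1))$. ∎

*Proof of Proposition 5.6(b).* The event $O_u$ is independent of $G_u$, and $A_u$ is independent of $G_u\setminus G'_u$. Since $O_u\subset A_u$,
$$\mathbb P(O_u\cap G'_u)\ge\mathbb P(O_u)\mathbb P(G_u)-\mathbb P(A_u)\mathbb P(G_u\setminus G'_u).$$
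With Lemmas 5.7 and 5.8, this gives
$$\mathbb P(O_u)\le e^{L(I(\lambda')+o(1))}\big(\mathbb P(X_\infty\in B(u,1))+n^{-3}\big)+o(1)\,\mathbb P(A_u).$$
Sum over the points $u$ of $(\eta/\sqrt d)\mathbb Z^d$ that are within distance 11 of $\mathcal W$ and satisfy (5.14). The balls $B(u,1)$ have bounded overlap, and $I(\lambda')<1$. Using (5.12), we obtain
$$\sum_u\mathbb P(O_u)=o(T).\tag{5.16}$$

It remains to compare this sum with the number of nodes to be counted. Work on $\mathcal R$, and fix a large integer $R$. Among those nodes $X_j$, discard the ones with $j<R$ and the ones within distance $R+21$ of a bad cube. By Lemmas 5.2(c, d) and 5.3(d), only $O((T/k)\log n)=o(T)$ are discarded.

For a remaining node $X_j$, let $u$ be a lattice point nearest to $X_j+9.5e(X_j)$. By (5.1), $u$ satisfies (5.14), and $X_j$ is within $\eta$ of $u-9.5e(u)$. The ball $B(u,11)$ meets no bad cube.

We check that $X_j$ is the first node of the path in $B(u,10)$. By Lemma 5.3(b), each of the $R$ preceding steps advances by at least $0.9$ in the direction $e(u)$. So $X_{j-R},\dots,X_{j-1}$ lie outside that ball. For $i<j-R$, Lemma 5.3(a) gives
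$$m(X_i)\le m(X_{j-R})+C\le m(X_j)-R\delta/2+C.$$
On $B(u,10)$, however, $m\ge m(X_j)-C$, because $g$ is bounded. For large $R$, these earlier nodes also lie outside the ball.

Hence $O_u$ holds. Distinct nodes $X_j$ give distinct points $u$, since $X_j$ is the first node in $B(u,10)$. The count is therefore at most $\sum_u\mathbf 1_{O_u}+o(T)$, and (5.16) with Markov's inequality concludes the proof. ∎

#### 5.3.1 Proof of Theorem 3.1

Let $\bar\gamma$ be the flow line from $y$, parametrized by arc length. Fix $s_2$ smaller than its total length. Near $\bar\gamma([0,s_2])$, the field $\nabla f/\|\nabla f\|$ is Lipschitz, and $\|g(\cdot/\epsilon)\|$ is bounded below. By Lemma 5.3(c), the points $\epsilon X_0,\epsilon X_k,\epsilon X_{2k},\dots$ form an Euler scheme for this field, with step $k\epsilon\to0$ and relative error $O(\sqrt\eta)$. Since $\eta$ is arbitrary, the discrete Grönwall inequality gives
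$$\max_j\|\epsilon X_j-\bar\gamma(j\epsilon)\|\to0\quad\text{in probability},\tag{5.17}$$
where $j$ ranges over the indices of the path with $j\epsilon\le s_2$. This argument also applies when $c=\infty$.

Now let $c<\infty$. Then $L\sim\log n/(d+2)$, so that uniformly on $\mathcal W$,
$$\|g(x)\|^2=\lambda_*^2\,\Psi(\epsilon x)/\ell+o(1).$$
Let $s^-\le s^+$ be the arc lengths of the ends of $\Sigma_\ell(y)$. There are $s_1<s_2$, arbitrarily close to $s^+$, such that $0<\Psi<\ell$ on $\bar\gamma([s_1,s_2])$.

Suppose that the path makes $s_2/\epsilon$ steps. By (5.17), it then has at least $(s_2-s_1)/\epsilon-1\asymp T$ nodes in the set of Proposition 5.6(b), for a suitable $\delta$. This has vanishing probability.

On the other hand, for any $0\le s_0<s^-$, we have $\Psi>\ell$ on the compact arc $\bar\gamma([0,s_0])$. By (5.17) and Proposition 5.6(a), the probability that the path stops within $s_0/\epsilon$ steps also vanishes. These two facts and (5.17) prove the theorem. ∎

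#### 5.3.2 Proof of Theorem 3.2

On $\mathcal R$, inequality (5.6) with $x'=x$ shows that every terminal node in $\mathcal D$ has $\|g\|\le\Lambda$ for some constant $\Lambda$. We may take $\Lambda>\lambda_*$.

Choose a small ball $\mathcal B$ centered at $x^*$ on which $f$ is strictly concave and $\|\nabla f(z)\|\ge c_0\|z-x^*\|$. Choose $s_2$ so that $\bar\gamma(s_2)\in\mathcal B$ and $f(\bar\gamma(s_2))>\max_{\partial\mathcal B}f$. Since $c=\infty$, we have $\|g(\cdot/\epsilon)\|\to\infty$ near $\bar\gamma([0,s_2])$. So with probability tending to one the path does not stop there, and by (5.17) it passes within $o(1)$ of $\bar\gamma(s_2)$, in the original units. By Lemma 5.3(a), it then stays in $\mathcal B$.

For large $K$, the window $\mathcal W$ contains every $x$ with $\epsilon x\in\mathcal B$ and $\|g(x)\|\le\Lambda$. Fix a small $\delta$. By Proposition 5.6(a), $\|g(X_\infty)\|<\lambda_*+\delta$ with probability tending to one.

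By (5.1), $\|g\|$ changes by $O(1/T)$ at each step. If $\|g(X_\infty)\|\le\lambda_*-2\delta$, the path must therefore have at least $c_0\delta T$ nodes in $\mathcal W$ with $\lambda_*-2\delta\le\|g\|\le\lambda_*-\delta$. By Proposition 5.6(b), this has vanishing probability.

Thus $\|g(X_\infty)\|\to\lambda_*$ in probability. In particular $\hat y_1\to x^*$, so that $f(\hat y_1)\to f(x^*)$ and $\|\nabla f(\hat y_1)\|\sim\|\nabla^2f(x^*)(\hat y_1-x^*)\|$. The definitions of $g$ and $L$ give the result. ∎

### 5.4 Proof of Theorem 3.3

Let $\nu_0$ be the maximizer for $\lambda=1$ and $\sigma=0$. Let $\kappa_d$ be the maximum value, and let $M_d=|\nu_0|$. By (5.9),
$$2\kappa_d=\mathcal E(\nu_0)=\int z_1\,d\nu_0\le M_d.\tag{5.18}$$

Without the last term in (3.2), the maximum at slope $\lambda$ is $\kappa_d\lambda^2$. It is attained only at $\lambda\nu_0$, up to an atom at the origin. Hence $I(\lambda)\le\kappa_d\lambda^2$, with equality if and only if $\sigma\lambda M_d\le a$. It follows that $\lambda_*\ge\kappa_d^{-1/2}$, with equality if and only if $\sigma^2M_d^2\le a^2\kappa_d$. This is the condition $p\ge p_*$.

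#### 5.4.1 Proof of (i)

Multiples of $\delta_{e_1}$ give $\kappa_d\ge1/(4\phi(1))$. Together with (5.11) for $r=1$, this yields
$$a^2\kappa_d/M_d^2\ge(2-\sqrt2)^2\phi(1)>1/6.$$

#### 5.4.2 Proof of (ii)

Here $\phi(r)=r/2$ on $[0,2]$, so $\nu=s\delta_1$ has $U(z)=sz_+$ on $[-1,1]$. It satisfies (5.9) when $s+\sigma(\sigma s-a)_+=\lambda$. For $\sigma=0$ and $\lambda=1$, this gives $M_1=1$ and $\kappa_1=1/2$.

If $\sigma\lambda>a$, then $s=p(\lambda+\sigma a)$ and $I(\lambda)=\frac p2(\lambda+\sigma a)^2-\frac{a^2}2$. Solving $I(\lambda)=1$ gives the stated formula.

#### 5.4.3 Proof of (iii)

Let $\nu$ be the measure on the arc $\{(\cos\theta,\sin\theta):|\theta|\le\alpha\}$ with density
$$\varrho(\theta)=\frac\pi{4D}\cos(\theta/\sqrt2).$$
Direct integration shows that $M=|\nu|$ and $\kappa=\frac12\int z_1\,d\nu$ have the values in the statement. By Lemma 5.4 and (5.18), it suffices to show that $U(z)\ge z_1$ on $B$, with equality on the arc. By symmetry, and since $U\ge0$, we may take $z=s\omega$, where $0\le s\le1$ and $\omega=(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/2$.

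*On the circle.* For $t\in[0,\pi]$, we have $\phi(2\sin(t/2))=(t+\sin t)/\pi$. Therefore
$$\pi U(\omega)=\Big(\frac{2\pi}3+\sqrt3\Big)M-\int_{-\alpha}^\alpha\big(|\theta-t|+\sin|\theta-t|\big)\varrho(t)\,dt.$$
For $|\theta|\le\alpha$,
$$\int_{-\alpha}^\alpha|\theta-t|\varrho(t)\,dt=\alpha M+4\varrho(\alpha)-4\varrho(\theta),\qquad\int_{-\alpha}^\alpha\sin|\theta-t|\,\varrho(t)\,dt=4\varrho(\theta)-\pi\cos\theta.$$
Indeed, all four expressions are even in $\theta$. The two sides of the first identity solve $u''=2\varrho$ and agree at $\alpha$. The two sides of the second solve $u''+u=2\varrho$ and agree at 0. Since $4\varrho(\alpha)=\sqrt2M\cot(\alpha/\sqrt2)$, the equation for $\alpha$ gives $U(\omega)=\cos\theta$ on the arc.

The function $\pi(U(\omega)-\cos\theta)$ is continuously differentiable in $\theta$, so it vanishes at $\alpha$ together with its derivative. On $(\alpha,\pi/2]$, its second derivative is $2\kappa\sin\theta+\pi\cos\theta>0$. It is therefore nonnegative there.

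*Inside the disc, when $\cos\theta\le0.64$.* For $\|w\|=1$, concavity of $\phi(\sqrt\cdot)$ gives $\phi(\|z-w\|)\le\phi(1)+\phi'(1)(s^2/2-z^\top w)$. Also, $\phi(s)\ge s\phi(1)$, $\phi'(1)=\sqrt3/\pi$, and $\phi(1)-\phi'(1)/2=1/3$. Hence
$$U(z)\ge Ms/3+2\kappa\phi'(1)z_1\ge0.32s+0.5z_1\ge z_1.$$

*Inside the disc, when $\cos\theta>0.64$.* It suffices to show that $U(s\omega)\ge sU(\omega)$. Here $\theta<0.88$, so $r=\|\omega-w\|\le\sqrt2$ for every $w$ on the arc. Let $\bar r=\max\{1,r\}$, and write $\frac\pi2\phi(t)=t-\xi(t)$, where $\xi''(t)=t/(2\sqrt{4-t^2})$. Then
$$\tfrac\pi2\big(\Gamma(w,s\omega)-s\Gamma(w,\omega)\big)=\big(1-s+sr-\|s\omega-w\|\big)-E(s),$$
where $E(s)=(1-2s)\xi(1)+\xi(s)+s\xi(r)-\xi(\|s\omega-w\|)$.

Since $(1-s+sr)^2-\|s\omega-w\|^2=s(1-s)r(2-r)$, the first term is at least $s(1-s)r(2-r)/(2\bar r)$. The Hessian of $\xi(\|\cdot\|)$ has norm at most $\xi''(\bar r)$ on $B(0,\bar r)$, so $E''\ge-\xi''(\bar r)$. As $E(0)=E(1)=0$, we get $E(s)\le s(1-s)\xi''(\bar r)/2$. Altogether,
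$$\pi\big(U(s\omega)-sU(\omega)\big)\ge s(1-s)\int\Delta\,d\nu,\qquad\Delta=\frac{r(2-r)}{\bar r}-\xi''(\bar r).$$

We always have $\Delta\ge-0.29$. If the angle between $\omega$ and $w$ is at least $0.17$, then $\Delta\ge0$. If that angle lies in $[0.3,1]$, then $\Delta\ge0.21$. For every $\theta\in[0,0.88]$, this last condition holds on a part of the arc of length at least $0.56$. Since $0.91\varrho(0)\le\varrho\le\varrho(0)$,
$$\int\Delta\,d\nu\ge\varrho(0)\,(0.21\cdot0.91\cdot0.56-0.29\cdot0.34)>0.$$

#### 5.4.4 Proof of (iv)

For $0<r<2$, the set $B\cap B(re_1,1)$ lies in a ball of radius $\sqrt{1-r^2/4}$. So $\phi(r)\to1$ as $d\to\infty$.

Consider the uniform probability measure on $j$ distinct unit vectors close to $e_1$ in a fixed plane. Its energy tends to $1+1/j$. Taking $j$ large and the vectors arbitrarily close to $e_1$ gives $\liminf\kappa_d\ge1/2$. By (5.18), $\liminf M_d\ge1$.

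If the support of $\nu_0$ meets $B(0,1/2)$, then (5.11) gives $M_d\le0.86+o(1)$. So for large $d$ it does not. The Cauchy–Schwarz inequality and (5.18) then give
$$M_d\ge2\kappa_d=\langle h,h\rangle\ge\langle h,\mathbf 1_B\rangle^2=\Big(\int\phi(\|w\|)\,d\nu_0(w)\Big)^2\ge\phi(1/2)^2M_d^2.$$
Hence $M_d\to1$ and $\kappa_d\to1/2$. ∎
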